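# The Optimal Approximation Ratio of Ray Planning for Active 3D Mapping

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the rays of a steerable depth sensor can be planned in polynomial time. Let $E$ be the initial loss of the map and OPT the loss of the best plan. Zimmermann et al. bounded the approximation ratio of greedy planning by a quantity at least linear in $E/\mathrm{OPT}$. We show that if one ray covers a voxel with probability at most $q<1$, then a deterministic planner attains ratio $(E/\mathrm{OPT})^{1-\theta}$, where $\theta=q/\ln\frac1{1-q}$, for any number of sensor positions. For every $q\le1$ we give the exact guarantee as a function of $\mathrm{OPT}/E$ and prove that improving it is NP-hard. Under randomized reductions, this holds even for straight rays cast into an occupancy map from a straight path. We also find the exact worst case of greedy planning, and show that $1/\theta$ is the threshold factor by which the budget must grow to match OPT.

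## 1. Introduction

A solid-state lidar can choose the directions in which it measures depth. Zimmermann, Petříček, Šalanský and Svoboda [1] formulate this choice as selecting $K$ rays at each of $L$ positions so that the expected loss of the uncovered voxels is smallest. Their main theorem bounds the cost $f$ of the greedy plan by

$$f\le \frac Ee+\sum_{u=0}^{L-1}\gamma_u\,\overline{\mathrm{OPT}}_u. \tag{1}$$

Here $\overline{\mathrm{OPT}}_u\ge\mathrm{OPT}$ is the optimum left after $u$ positions have been closed, and the weights $\gamma_u\geq 0$ sum to $1-1/e$. The bound never falls below $E/e$, even when the best plan removes nearly all of the loss.

Our main contribution is to replace (1) by the best guarantee available in polynomial time. It has the form $f\le E\,\Gamma(\mathrm{OPT}/E)$, where $\Gamma$ is an explicit piecewise linear function depending only on the largest coverage probability $q$. It is never worse than (1), and for $q<1$ it gives

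$$f\le E^{1-\theta}\,\mathrm{OPT}^{\theta}.$$

A change of planner is necessary: the worst-case cost of the greedy plan decays only like $E/\ln(E/\mathrm{OPT})$.

Rays are more structured than arbitrary sets, and the losses and coverage probabilities in [1] come from one occupancy map. We prove that this structure permits no better worst-case guarantee.

## 2. Previous work

The gain $E-f$ is monotone and submodular, and the budgets form a partition matroid. Fisher et al. [2] show that the greedy algorithm obtains half of the optimal gain. Pipage rounding for coverage [3] and the algorithm of Călinescu et al. [4] obtain the fraction $1-1/e$, which Feige [5] proved optimal. These results replace $\overline{\mathrm{OPT}}_u$ by OPT in (1), but keep the term $E/e$. The curvature bounds of Sviridenko et al. [6] lose their advantage when many available rays cross each voxel.

The closest work is that of Dudycz et al. [7] and Barman et al. [8]. When all nonzero coverage probabilities equal $q$, they obtain the fraction $(1-e^{-q})/q$ of the optimal gain and prove this constant tight. Fahrbach et al. [9] accelerate the method. The resulting bound on $f$ still tends to a positive multiple of $E$ as $\mathrm{OPT}/E\to0$. It is the extension of one segment of our curve $\Gamma$. Our first planner adapts their relaxation and rounding to unequal probabilities, and our first reduction follows the scheme of [5, 7, 8].

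Liberty and Sviridenko [10] minimize the remaining loss directly, using a budget enlarged by a factor logarithmic in $E/\mathrm{OPT}$. Our factor depends only on $q$. Kar et al. [11] give approximation schemes for the uncovered weight in restricted set systems, with running time exponential in the budget.

On the geometric side, maximum coverage by lines is APX-hard [12], and covering all points by lines has no constant-factor approximation unless P = NP [13]. Bhore et al. [14] show that $1-1/e$ is optimal for boxes in high dimension. These results do not involve sensor positions, occlusion or entropy weights.

## 3. Overview of the ray planning problem

Voxel $i$ has loss $\epsilon_i\ge0$, and $E=\sum_i\epsilon_i>0$. The set $V$ of $N$ rays is partitioned by position into $V_1,\dots,V_L$. Ray $j$ misses voxel $i$ with probability $p_{ij}$ and covers it with probability $q_{ij}=1-p_{ij}\le q$, where $q\in(0,1]$. A plan $J\subseteq V$ has *budget* $K$ if $|J\cap V_l|\le K$ for all $l$. Its cost is

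$$f(J)=\sum_i\epsilon_i\prod_{j\in J}p_{ij}.$$

We denote by $J^*$ an optimal plan of budget $K$, and put $\mathrm{OPT}=f(J^*)$, $r=\mathrm{OPT}/E$ and $\rho=f/\mathrm{OPT}$. Inputs are rational, logarithms are natural, and $0^0=1$.

In a *map instance*, the data come from occupancy probabilities $\sigma_i$ on a voxel grid, as in [1]. The loss is the binary entropy $\epsilon_i=\mathcal H(\sigma_i)$, up to rounding. If ray $j$ meets voxel $i$, then

$$q_{ij}=\prod_{u\prec i}(1-\sigma_u)\Big(1-\prod_{u\succeq i}(1-\sigma_u)\Big), \tag{2}$$

where $\prec$ orders the voxels along the ray. Otherwise $q_{ij}=0$.

Two functions describe the results. Let $\psi$ be the linear interpolation of the points $(kq,(1-q)^k)$, $k=0,1,\dots$. It is convex and nonincreasing. For $q<1$, let $\Gamma$ be the linear interpolation of the points

$$\big((1-q)^k,\ e^{-kq}\big),\qquad k=0,1,\dots,$$

with $\Gamma(0)=0$. These points lie on the strictly concave curve $r^\theta$, where $\theta=q/\ln\frac1{1-q}\in(0,1)$. Hence $\Gamma(r)\le r^\theta$. For $q=1$ we use only $k=0,1$, so that $\Gamma(r)=1/e+(1-1/e)r$. In both cases $\Gamma$ is continuous, concave and increasing.

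## 4. Planning of rays

Section 4.1 proves the main guarantee. Section 4.2 gives a planner that needs no linear programming and treats enlarged budgets. Section 4.3 returns to the greedy algorithm.

### 4.1. Approximation ratio of relaxed planning

The first lemma relates the miss probability of a voxel to the sum of its coverage probabilities.

**Lemma 4.1.** *If $t_1,\dots,t_n\in[0,q]$, then $\prod_j(1-t_j)\ge\psi(\sum_jt_j)$. Moreover, $e^{-s}\le\Gamma(\psi(s))$ for all $s\ge0$.*

*Proof.* While two of the $t_j$ lie in $(0,q)$, move them apart with their sum fixed until one reaches $0$ or $q$. The product does not increase. At the end it equals $(1-q)^k(1-t)=\psi(kq+t)$, where $kq+t=\sum_jt_j$ and $0\le t<q$.

On each interval $[kq,(k+1)q]$, the function $\Gamma\circ\psi$ is the chord of the convex function $e^{-s}$. The only exception is $q=1$, $s\ge1$, where it equals $1/e\ge e^{-s}$. ∎

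For $x\in[0,1]^V$ put

$$s_i(x)=\sum_jq_{ij}x_j,\qquad F(x)=\sum_i\epsilon_i\prod_j(1-q_{ij}x_j).$$

Let $\mathcal X$ consist of those $x$ with $\sum_{j\in V_l}x_j\le K$ for all $l$. We identify plans with their indicator vectors. The next lemma is pipage rounding [3].

**Lemma 4.2.** *From $x\in[0,1]^V$ one can compute in polynomial time a plan $J$ with $f(J)\le F(x)$ and $|J\cap V_l|\le\lceil\sum_{j\in V_l}x_j\rceil$ for all $l$.*

*Proof.* Let $x_j,x_{j'}$ be fractional coordinates at one position. On the segment that preserves their sum, $F$ is a quadratic with nonpositive leading coefficient. Moving to the better endpoint therefore makes one coordinate integral without increasing $F$. When each position has at most one fractional coordinate, round these up. This does not increase $F$ either. ∎

> **Algorithm 1: Relaxed planning**
>
> 1. Find $x\in\mathcal X$ minimizing $\sum_i\epsilon_i\psi(s_i(x))$, and call the minimum LB.
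> 2. Round $x$ by Lemma 4.2 and return the plan.

Step 1 is a linear program of polynomial size, because $\psi$ is a maximum of $N$ affine functions on $[0,Nq]$.

**Theorem 4.1.** *For all $K$ and $L$, Algorithm 1 returns in deterministic polynomial time a plan of budget $K$ with*

$$f\le E\,\Gamma(\mathrm{LB}/E)\le E\,\Gamma(r).$$

*In particular, $f\le E^{1-\theta}\mathrm{OPT}^\theta$ if $q<1$.*

*Proof.* The first part of Lemma 4.1, applied to $J^*$, gives $\mathrm{LB}\le\mathrm{OPT}$. The second part and Jensen's inequality give

$$f\le F(x)\le\sum_i\epsilon_ie^{-s_i(x)}\le\sum_i\epsilon_i\Gamma\big(\psi(s_i(x))\big)\le E\,\Gamma(\mathrm{LB}/E).\qquad∎$$

Thus $\rho\le\Gamma(r)/r$. Since a concave function lies below the extension of each of its segments,

$$\Gamma(r)\ \le\ 1-\frac{1-e^{-q}}q(1-r)\ \le\ \frac1e+\Big(1-\frac1e\Big)r. \tag{3}$$

The middle term is the guarantee of [7, 8], and the last is the most favorable case of (1). The first inequality is strict whenever $r<1-q$.

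### 4.2. Planning by ray scores

Given coefficients $a_{ij}\in[0,a]$, let

$$\Phi(x)=\sum_ib_i(x),\qquad b_i(x)=\epsilon_i\exp\Big(-\sum_ja_{ij}x_j\Big).$$

We minimize $\ln\Phi$ by the Frank–Wolfe method, with its standard analysis [15].

> **Algorithm 2: Fractional planning by scores**
>
> Start from $x=0$. For $t=0,\dots,T-1$:
>
> 1. Give each ray $j$ the score $\sum_ib_i(x)a_{ij}$.
> 2. Let $y$ select the $\min(K,|V_l|)$ best rays at each position $l$.
> 3. Set $x\gets x+\frac2{t+2}(y-x)$.

**Lemma 4.3.** *For $T=\lceil2(aLK)^2/\delta\rceil$, the final point satisfies $\Phi(x)\le e^\delta\min_{\mathcal X}\Phi$.*

*Proof.* Put $S=aLK$. On a segment between two points of $\mathcal X$, the second derivative of $\ln\Phi$ is the variance of a variable with values in $[-S,S]$. It therefore lies in $[0,S^2]$. The point $y$ minimizes the linearization of $\ln\Phi$ over $\mathcal X$. Hence the error $d_t$ of $\ln\Phi$ after $t$ steps satisfies

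$$d_{t+1}\le\frac t{t+2}\,d_t+\frac{2S^2}{(t+2)^2}.$$

By induction, $d_t\le2S^2/(t+2)$ for $t\ge1$. ∎

An error $\delta'$ in each linear minimization adds at most $\delta'$ to $d_T$, so polynomial precision suffices.

**Theorem 4.2.** *In time polynomial in the input size and $1/\delta$ one can compute:*

*(a) a plan of budget $K$ with $f\le e^\delta E\,\Gamma(r)$, even if $q$ is unknown and $q_{ij}\le q$ holds only for $j\in J^*$;*

*(b) for $q<1$, a plan of budget $\lceil K/\theta\rceil$ with $f\le e^\delta\,\mathrm{OPT}$.*

*Proof.* (a) Run Algorithm 2 with $a_{ij}=q_{ij}$ and $a=1$, and round. Then $f\le F(x)\le\Phi(x)\le e^\delta\Phi(J^*)$. Lemma 4.1 and Jensen's inequality give $\Phi(J^*)\le E\,\Gamma(r)$.

(b) Take $a_{ij}=-\ln p_{ij}$, so that $\Phi(J^*)=\mathrm{OPT}$. Convexity of $-\ln(1-t)$ gives $a_{ij}\le q_{ij}/\theta$. Put $x'_j=\min(1,x_j/\theta)$.

If $x'_j=1$, then $1-q_{ij}x'_j=e^{-a_{ij}}\le e^{-a_{ij}x_j}$. Otherwise, $1-q_{ij}x'_j\le e^{-q_{ij}x_j/\theta}\le e^{-a_{ij}x_j}$. Thus $F(x')\le\Phi(x)\le e^\delta\mathrm{OPT}$, and it remains to round $x'$. ∎

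### 4.3. Worst case of greedy planning

The planner of [1] repeatedly adds the ray that lowers the cost most, among positions whose budget is not exhausted. The function $g\mapsto g\,\psi(1/g-1)$ on $(0,1]$ is continuous and nondecreasing, and it is strictly increasing where positive. For $r\in(0,1]$, let $\Lambda(r)$ be the unique solution $g$ of

$$g\,\psi(1/g-1)=r.$$

**Theorem 4.3.** *If $r>0$, the greedy plan satisfies $f\le E\Lambda(r)$. Conversely, for every $r_0\in(0,1]$ and $0<g<\Lambda(r_0)$ there is an instance with $r\le r_0$ on which, for some resolution of ties, $f\ge gE$.*

*Proof.* Assume $f>0$. Let $b_i\le\epsilon_i$ be the final loss of voxel $i$, so that $f=\sum_ib_i$. As in [2], map $J^*$ injectively into the greedy plan, preserving positions and fixing common rays.

Ray $j\in J^*$ was available when its image was selected. Voxel losses only decrease, so that step gained at least $\sum_ib_iq_{ij}$. Summing over $j$ gives $E-f\ge\sum_ib_is_i(J^*)$. By Lemma 4.1 and Jensen's inequality,

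$$\mathrm{OPT}\ge\sum_ib_i\,\psi(s_i(J^*))\ge f\,\psi\Big(\frac{E-f}f\Big).$$

This is the upper bound.

For the converse, write $s=1/g-1=kq+t$ with $0\le t<q$. Lay end to end $k$ copies of $[0,g)$ with density $q$ and, if $t>0$, one copy with density $t$. The total mass is $gs=1-g$. Cut off consecutive pieces of masses

$$\Delta_l=(1-g)\,\alpha(1-\alpha)^{l-1},\qquad l=1,\dots,T,$$

where $\alpha\in(0,q)$ is so small that every piece is shorter than $g$.

Ray $o_l$ covers each point of $[0,g)$ that has a copy in piece $l$, with probability equal to the density of that copy. The endpoints of the pieces divide $[0,g)$ into finitely many intervals. These are voxels, with loss equal to length. Add one voxel of loss $1-g$, so that $E=1$.

Let $K=1$ and $L=2T$. Every position offers a *decoy* ray, which covers only the added voxel, with probability $\alpha$. Position $l\le T$ also offers $o_l$.

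In step $l\le T$, the greedy planner may take the decoy at position $l$: it gains $\Delta_l$, while each available $o_{l'}$ gains $\Delta_{l'}\le\Delta_l$. Then no $o_l$ is selected, and $f\ge g$.

Now consider the plan with all rays $o_l$ and the remaining $T$ decoys. The mass outside the pieces is $(1-g)(1-\alpha)^T$, and so is the loss left in the added voxel. This plan therefore costs at most $g\psi(s)+2(1-\alpha)^T$, which is below $r_0$ for large $T$. ∎

For $q=1$ we recover $\Lambda(r)=(1+r)/2$ from [2]. For $q<1$ we have $\ln\psi(s)=-s/\theta+O(1)$, so $\Lambda(r)\sim1/(\theta\ln(1/r))$ as $r\to0$.

## 5. Hardness of planning

Fix a rational $q\in(0,1]$ and constants $\beta\ge1$ and $\eta>0$. Fix also a bounded random integer $k\ge0$ with rational probabilities and mean $\bar k>0$. Put

$$\mathsf{yes}=\mathbb E(1-q)^k,\qquad\mathsf{no}=\mathbb E\,e^{-\beta kq}.$$

The *gap problem* is to distinguish two cases:

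- **Yes:** $\mathrm{OPT}\le(\mathsf{yes}+\eta)E$.
- **No:** every plan of budget $\beta K$ costs at least $(\mathsf{no}-4\eta)E$.

We prove it hard first for arbitrary coverage probabilities and then for map instances.

### 5.1. A single position

We use the hardness of Label Cover, which follows from the PCP theorem and parallel repetition [16, 17]; see [5] for regularity. An instance is a biregular bipartite graph on $U\cup W$ with a map $\pi_{uw}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. For every $\delta>0$ there are constant alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish whether all edges can be satisfied (Yes) or at most a fraction $\delta$ can (No).

Choose an integer $h>\max k$ so large that the convex decreasing function

$$G(\mu)=\mathbb E(1-kq/h)^{h\mu}$$

satisfies $G(\beta)\ge\mathsf{no}-\eta$.

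**Lemma 5.1.** *There are constants $d,\kappa$ and a polynomial-time reduction from Label Cover to a distribution $\nu$ on sets $A\subseteq[n]$ of at most $d$ items, with the following properties.*

*(i) Each item lies in $A$ with probability $\bar k/(\kappa n)$.*

*(ii) In the Yes case, some set $S^*$ of $\kappa n$ items has $\mathbb E(1-q)^{|S^*\cap A|}=\mathsf{yes}$.*

*(iii) In the No case, every set $S$ has $\mathbb E(1-q)^{|S\cap A|}\ge G(\mu)-2\eta$, where $\mu=|S|/(\kappa n)$.*

*Proof.* Choose $D\geq1$ with $(1-q/h)^D\le\eta$, and let $\delta=\eta/(hD)^2$. The items are the triples $(t,u,a)\in[h]\times U\times\Sigma$. Put $\kappa=1/|\Sigma|$ and $d=h|\Sigma|$.

Draw $k$, a uniform $w\in W$, independent uniform neighbors $u_1,\dots,u_h$ of $w$, and independent uniform $k$-subsets $T_b\subseteq[h]$ for $b\in\Sigma'$. Let

$$A=\{(t,u_t,a):\ t\in T_{\pi_{u_tw}(a)}\}.$$

There are polynomially many outcomes, and (i) follows from biregularity. For (ii), take the triples in which $a$ is the label of $u$ in a satisfying labeling. Then $|S^*\cap A|=k$.

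For (iii), define lists $S_{t,u}=\{a:(t,u,a)\in S\}$ and put $M=\sum_t|S_{t,u_t}|$. Then $\mathbb EM=h\mu$, and $M$ is independent of $k$. Say that $t\ne t'$ *collide* if $M\le D$ and the sets $\pi_{u_tw}(S_{t,u_t})$ and $\pi_{u_{t'}w}(S_{t',u_{t'}})$ intersect.

Fix $t\neq t'$. Label each $u$ by a random member of $S_{t,u}$. Label each $w$ by the projection of a random member of $S_{t',u'}$, for a random neighbor $u'$. Use arbitrary labels when a list is empty. The expected satisfied fraction is at least $\Pr(t,t'\text{ collide})/D^2$. Hence a collision occurs with probability at most $h^2D^2\delta=\eta$.

Condition on $k,w,u_1,\dots,u_h$. Suppose that $M\le D$ and there is no collision. The $M_b$ list entries projecting to $b$ then share one index $t_b$. By Jensen's inequality, the conditional expectation of $(1-q)^{|S\cap A|}$ is

$$\prod_{b:M_b>0}\mathbb E\Big[\big(1-q\,\mathbf 1[t_b\in T_b]\big)^{M_b}\Big]\ge(1-kq/h)^M.$$

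If $M>D$, then either $k=0$ and the conditional expectation is $1$, or $(1-kq/h)^M\le\eta$. Altogether,

$$\mathbb E(1-q)^{|S\cap A|}\ge\mathbb E(1-kq/h)^M-2\eta\ge G(\mu)-2\eta.\qquad∎$$

**Theorem 5.1.** *The gap problem is NP-hard, already for $L=1$.*

*Proof.* Use the items as rays, with $K=\kappa n$. Each set $A$ is a voxel of loss $\nu(A)$, covered with probability $q$ by each of its items. Apply Lemma 5.1, noting that $G(\mu)\ge G(\beta)$ for $\mu\le\beta$. ∎

### 5.2. Occupancy maps

We will write random items on the rays of a fixed arrangement. A plan may depend on all of these random choices. The next lemma shows that at a typical crossing it behaves as if each ray saw only its own item. The proof adapts the conditioning technique of correlation rounding [18, 19]; see also [20] for graphs of high degree.

Let $Z$ be a family of $m$-element subsets of an $N$-element set $V$, any two of which share at most one element. Suppose that each element lies in at most $P$ of them, that $|Z|\ge NP/(2m)$, and that $P\ge4^{m+2}$.

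Let $\chi_j$, $j\in V$, be independent random labels with at most $n+1$ values each. Let $J\subseteq V$ be any function of the labels, and put $X_j=(\chi_j,\mathbf 1[j\in J])$. For $v\in Z$, call a law *local* if it is the law of $(\chi_j,\phi_j(\chi_j))_{j\in v}$ for a random tuple of $\{0,1\}$-valued functions $(\phi_j)_{j\in v}$ independent of the labels.

**Lemma 5.2.** *Put $B=\ln(2n+2)$ and $\gamma_0=P^{-1/(m+2)}$. On average over $v\in Z$, the law of $X_v=(X_j)_{j\in v}$ is within total variation distance $\sqrt{3mB\gamma_0}$ of a local law.*

*Proof.* For $R\subseteq V$ define

$$H_j(R)=H(X_j\mid X_{R\setminus j})\in[0,B],\qquad\partial_{jj'}(R)=H_j(R\setminus j')-H_j(R\cup j')\ge0.$$

Let $R$ contain each element independently with probability $\gamma$. Then

$$-\frac d{d\gamma}\mathbb E H_j(R)=\sum_{j'}\mathbb E\,\partial_{jj'}(R).$$

Summing over $j$ and integrating, we find $\gamma\in[\gamma_0,2\gamma_0]$ with $\sum_{j,j'}\mathbb E\,\partial_{jj'}(R)\le NB/\gamma_0$.

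Write $Y_v=X_{R\setminus v}$. For $j\in v$,

$$I(X_j;X_{v\setminus j}\mid Y_v)=H_j(R\setminus v)-H_j(R\cup v).$$

This telescopes into one term $\partial_{jj'}((R\setminus v)\cup Q)$ for each $j'\in v\setminus j$, where $Q$ is the set of predecessors of $j'$ in a fixed order of $v\setminus j$. The event $R\cap v=Q$ has probability at least $\gamma_0^m$ and is independent of $R\setminus v$. So the term has mean at most $\gamma_0^{-m}\mathbb E\,\partial_{jj'}(R)$. Each pair $j\neq j'$ lies in at most one $v$, whence

$$\mathbb E\sum_v\sum_{j\in v}I(X_j;X_{v\setminus j}\mid Y_v)\le NB\gamma_0^{-m-1}=NPB\gamma_0.$$

Since the labels are independent,

$$\sum_v\sum_{j\in v}I(\chi_j;Y_v)\le P\sum_jI(\chi_j;X_R)\le P\,I(\chi;X_R)\le P|R|B.$$

The last quantity has mean at most $2NPB\gamma_0$. Fix $R$ for which the two double sums total at most $3NPB\gamma_0\le6mB\gamma_0|Z|$.

For each $v$, consider the following experiment. Draw $Y_v$ and fresh labels on $v$. Then draw the bits $\mathbf 1[j\in J]$ independently, each from its conditional law given $(Y_v,\chi_j)$, chosen arbitrarily on null events. This gives a local law. The Kullback–Leibler divergence of the true law of $(Y_v,X_v)$ from that of the experiment is

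$$\sum_{j\in v}H(X_j\mid Y_v)-H(X_v\mid Y_v)+\sum_{j\in v}I(\chi_j;Y_v).$$

By the chain rule, this is at most $\sum_{j\in v}\big[I(X_j;X_{v\setminus j}\mid Y_v)+I(\chi_j;Y_v)\big]$. Its average over $v$ is thus at most $6mB\gamma_0$. Pinsker's and Jensen's inequalities finish the proof. ∎

**Theorem 5.2.** *The gap problem is NP-hard under randomized reductions for map instances. This holds with one layer of voxels, equally spaced positions on a straight path, and the same directions available at every position.*

*Proof.* Start from Lemma 5.1. Put

$$\lambda=-G'(\beta)\ge0,\qquad c(t)=(1-q)^t+\lambda t/\bar k.$$

Property (i) gives $\mathbb E|S\cap A|=\bar k\mu$. In the No case, (iii) and the convexity of $G$ therefore give

$$\mathbb E\,c(|S\cap A|)\ge G(\beta)+\lambda\beta-2\eta\qquad\text{for every }S. \tag{4}$$

Choose a constant $m\ge d$ with $(d^2/m)\max_{0\le t\le d}c(t)\le\eta/2$. Let $P$ be a prime between $n^{(2d+1)(m+2)}$ and twice that number. All asymptotic statements below are for $n\to\infty$.

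*The rays.* There are $L=P^2$ positions $(0,Pl)$, $l\in[L]$. Position $l$ offers the rays $y=Pl+ax$, $x\ge0$, with slopes $a\in[mP]$. Thus $N=mP^3$. The budget is

$$K=\lceil\kappa mP/2+P^{3/4}\rceil.$$

A *site* is an integer point $(x,y)$ with $1\le x<P$ and $mP^2\le y\le P^3$. Exactly $m$ slopes satisfy $ax\equiv y\pmod P$, and each gives $l=(y-ax)/P\in[L]$. So every site lies on exactly $m$ rays, and we identify it with this set of rays. There are $(1-o(1))P^4$ sites, each ray contains fewer than $P$, and two sites share at most one ray. Lemma 5.2 therefore applies.

*The weights.* Independently, each ray gets a label $\chi_j$ that is blank with probability $1/2$ and a uniform item otherwise. A site has *type* $A$ if the nonblank labels of its rays are distinct and form the set $A$. This has probability

$$\tau_A=\frac{m!}{(m-|A|)!}\,2^{-m}n^{-|A|}.$$

Give a site $v$ of type $A$ the weight $\omega_v=\nu(A)/\tau_A$, and a site with a repeated item the weight $0$. Then $\mathbb E\omega_v=1$ and $\omega_v\le2^mn^d=O(P^{1/6})$. By construction:

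(∗) When reweighted by $\omega_v$, the labels at $v$ are distributed as follows. Draw $A\sim\nu$, place its items on distinct uniformly random rays of $v$, and leave the other rays blank.

For $j\in v$, (∗) and (i) show that $\mathbb E[\omega_v\mid\chi_j]=2\bar k/(\kappa m)$ when $\chi_j$ is an item. This is at most $2$, because $\bar k/\kappa=\mathbb E|A|\le m$. When $\chi_j$ is blank, the conditional mean is also at most $2$.

Given $\chi_j$, the weights along ray $j$ are independent. By Hoeffding's inequality and a union bound, with probability $1-o(1)$,

$$\sum_{v\ni j}\omega_v\le3P\ \text{ for all }j,\qquad\sum_{v\ni j}\omega_v\le\frac{2\bar k}{\kappa m}P+P^{3/4}\ \text{ for nonblank }j. \tag{5}$$

Let $t_v(J)$ count the nonblank rays of $J$ through $v$, and define

$$\tilde f(J)=P^{-4}\sum_v\omega_v(1-q)^{t_v(J)},\qquad\mathrm{val}=\min_{J\subseteq V}P^{-4}\sum_v\omega_v\,c(t_v(J)).$$

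In the Yes case, let $J_0$ consist of the rays with labels in $S^*$. Changing one label changes each of $P^{-4}\sum_v\omega_v$, $\tilde f(J_0)$ and val by $O(P^{-17/6})$. There are $mP^3$ labels. By McDiarmid's inequality, all three quantities lie within $1/P$ of their means with probability $1-o(1)$. From now on we assume these events and (5).

*The Yes case.* Each position contains on average $\kappa mP/2$ rays of $J_0$. By Hoeffding's inequality, $J_0$ has budget $K$ with probability $1-o(1)$. By (∗) and (ii), $\tilde f(J_0)=\mathsf{yes}+o(1)$.

*The No case.* Apply Lemma 5.2 to a set $J$ attaining val. The quantity $\omega_vc(t_v(J))$ is a function of $X_v$ bounded by $O(n^d)$. Replacing each law of $X_v$ by its local approximation therefore changes $\mathbb E\,\mathrm{val}$ by $O(n^d\sqrt{B\gamma_0})=o(1)$, since $\gamma_0\le n^{-2d-1}$.

Under a local law, (∗) shows that the mean of this quantity is

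$$\mathbb E\,c\big(|\{u\in A:\phi_{j(u)}(u)=1\}|\big),$$

where $j(\cdot)$ is a uniform injection of $A$ into $v$. Choose instead an independent uniform ray $j(u)\in v$ for every item $u\in[n]$. This changes the mean by at most $\eta/2$, by the choice of $m$. Now the set $S=\{u:\phi_{j(u)}(u)=1\}$ is independent of $A$, so (4) applies. Together with concentration, this gives

$$\mathrm{val}\ge G(\beta)+\lambda\beta-\tfrac52\eta-o(1).$$

A plan $J$ of budget $\beta K$ has at most $\beta LK$ rays. By (5), it satisfies $P^{-4}\sum_v\omega_vt_v(J)\le\beta\bar k+o(1)$. Subtracting the linear part of $c$ yields

$$\tilde f(J)\ge G(\beta)-\tfrac52\eta-o(1)\ge\mathsf{no}-\tfrac72\eta-o(1).$$

*The map.* It remains to construct occupancies for which $f(J)/E=\tilde f(J)+o(1)$ uniformly in $J$.

Use voxels of side $1/(mP+1)$, placed so that integer points are voxel centers. If the line of a ray misses an integer point, it misses it vertically by at least $1$. Its slope is at most $mP$, so it also misses that voxel.

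The *backstop* of ray $(l,a)$ is the voxel at $(P^3,Pl+aP^3)$. It lies beyond all sites and on no other ray. A box with polynomially many voxels contains all positions, sites and backstops.

Put $\zeta=\sqrt{\ln P}/P$ and $\xi=6/\sqrt{\ln P}$, and assign occupancies as follows:

- Site $v$ gets the value $\sigma_v\le1/2$ with $\mathcal H(\sigma_v)=\zeta\omega_v$.
- The backstop of each nonblank ray gets $q-2\xi$.
- All other voxels get $0$.

For large $n$ we have $\sigma_v\le\mathcal H(\sigma_v)\le P^{-1/2}$. The inequality $\mathcal H(\sigma)\ge\sigma\ln(1/\sigma)$ then gives $\sigma_v\le2\zeta\omega_v/\ln P$. By (5), the occupancies of the sites on any ray sum to at most $\xi$.

Formula (2) now shows that all $q_{ij}\le q-\xi$. A nonblank ray covers each of its sites with probability $q-O(\xi)$, and a blank ray with probability at most $\xi$. Only $m$ rays meet a site, so its miss probability under $J$ is $(1-q)^{t_v(J)}+O(m\xi)$.

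The sites have total loss $(1+o(1))\zeta P^4$. The backstops have total loss at most $N\ln2=o(\zeta P^4)$. Hence $f(J)/E=\tilde f(J)+o(1)$, as required.

Perturbing occupancies and losses by at most $2^{-P}$ preserves this estimate and the bound $q_{ij}\le q$. They can thus be taken rational, with all occupancies strictly between $0$ and $1$. ∎

### 5.3. Optimality of the guarantees

**Theorem 5.3.** *Fix a rational $q\in(0,1]$. Unless P = NP, no polynomial-time planner achieves either of the following:*

*(a) budget $K$ and cost at most $(\Gamma(r_0)-\eta_0)E$ on all instances with $r\le r_0$, for fixed $r_0\in(0,1)$ and $\eta_0>0$;*

*(b) for $q<1$, budget $\beta K$ and cost at most $C\cdot\mathrm{OPT}$ on all instances, for fixed $C$ and $1\le\beta<1/\theta$.*

*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the same holds for the map instances of Theorem 5.2.*

*Proof.* (a) Choose a rational $r'\in(0,r_0)$ with $\Gamma(r')>\Gamma(r_0)-\eta_0/2$. Let $\beta=1$, and let $k$ be supported on two consecutive integers so that $\mathsf{yes}=r'$. By the definition of $\Gamma$, we have $\mathsf{no}=\Gamma(r')$. For $\eta<\min(r_0-r',\eta_0/8)$, the planner would decide the gap problem.

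(b) For constant $k$, the ratio $\mathsf{no}/\mathsf{yes}$ equals $e^{kq(1/\theta-\beta)}$, which exceeds $C$ when $k$ is large. For small $\eta$, the planner would again decide the gap problem.

Theorems 5.1 and 5.2 complete the proof. ∎

## 6. Comparison to earlier bounds

The table evaluates the bounds on $\rho$ for $q=1/2$, where $\theta\approx0.721$. Its entries are rounded values of the formulas above.

| Guarantee | $r=2^{-3}$ | $r=2^{-6}$ | $r=2^{-10}$ | Order as $r\to0$ |
|---|---|---|---|---|
| Best case of (1); also [4] | 3.58 | 24.2 | 377 | $1/r$ |
| Concave coverage [7, 8] | 2.49 | 14.4 | 219 | $1/r$ |
| Greedy, worst case over all $L$ (Theorem 4.3) | 4 | 20 | 209 | $1/(r\ln(1/r))$ |
| Algorithm 1 (Theorems 4.1 and 5.3) | 1.79 | 3.19 | 6.90 | $r^{\theta-1}$ |

For this $q$ and large $K$, about 39% more rays suffice to come arbitrarily close to OPT, whatever the value of $r$.

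The improvement over [4] shrinks as $q\to1$. Finite occupancy confidences give $q<1$ in (2), although $q$ may be close to $1$. At $q=1$, Theorem 4.1 equals the bound of [4], and Theorem 5.3 shows that even map instances allow nothing better.

## 7. Conclusions

The best polynomial-time guarantee for ray planning, in terms of $q$ and $\mathrm{OPT}/E$, is $E\,\Gamma(\mathrm{OPT}/E)$. For $q<1$ this lowers the approximation ratio from order $E/\mathrm{OPT}$ to $(E/\mathrm{OPT})^{1-\theta}$, which greedy planning cannot attain in general. The lower bound for maps uses a growing horizon and resolution, and leaves open what is possible on maps with a bounded number of positions.
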